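\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\mathrm{div}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bfseries Temporal Lifting as Finite-Order Regularization\\[3pt]
for Navier--Stokes Flows on the Torus}

\vspace{8mm}
\begin{minipage}{0.85\textwidth}\small
\textbf{Abstract.} We study how much regularity a change of time
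$t=\varphi(\tau)$ can give to a Leray--Hopf solution on $\T^3$. Every such
solution admits a $C^2$ clock, with arbitrarily small total delay, that carries
it through all of its singular times and makes it twice continuously
differentiable in $\tau$ with values in $H^{-3}$. The energy inequality and the
integral blowup criteria are preserved. The order two is optimal in a natural
class of square-integrable forces. Without a force the attainable order is still
finite: for generic data in $H^\sigma$, $0\le\sigma<1/2$, no clock makes even one
Fourier coefficient of nonzero frequency $C^k$, where $k$ depends only on
$\sigma$. The threshold $1/2$ is sharp.

\medskip
\textbf{MSC 2020 codes:} 35Q30; 76D05; 35B65; 26A24.
\end{minipage}
\end{center}

\tableofcontents

\section{Introduction}

A Leray--Hopf solution of the incompressible Navier--Stokes equations on
$\T^3=\R^3/\Z^3$ is a curve of velocity fields, and physical time is only one of
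its parametrizations. The curve is regular outside a closed null set of times,
which is not known to be countable.

Camlin~\cite{Camlin} calls the substitution $U(x,\tau)=u(x,\varphi(\tau))$
\emph{temporal lifting}. The main theorem of that paper states that smooth clocks
with $0<c\le\varphi'\le C$ preserve the energy structure and the blowup criteria.
The paper also proposes, without proof, that an adaptive clock can make the
trajectory $C^\infty$.

However, a smooth clock with $\varphi'\ge c$ is a diffeomorphism and adds no
regularity. A useful clock must slow to a halt at the singular times and still
pass all of them in finite lifted time. Does such a clock exist, and how many
derivatives can it produce?

We show that it always exists, that it produces two derivatives, and that in
general no clock produces infinitely many.

\subsection{Temporal Lifting as Finite-Order Regularization}

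Theorem~\ref{thm:main} has three components: (i) the equivalence of the physical
and lifted problems for all absolutely continuous clocks, with no bounds on
$\varphi'$; (ii) a $C^2$ lift of every Leray--Hopf solution, global in time; and
(iii) obstructions valid for every increasing homeomorphism of the time axis.

The principal obstruction concerns the unforced equations and is visible in each
single Fourier coefficient of nonzero frequency. Weakening the spatial norm
therefore cannot remove it. It comes from a small packet of vortex cells, each
carrying axial jets around its center. The Reynolds stress of the packet
oscillates about $N$ times with an amplitude that is only polynomially small in
$N$. We follow the packet for this long, despite possible three-dimensional
instabilities, by constructing it with an exponentially small error.

\subsection{Earlier work and motivation}

Slowing the clock at a singularity goes back to Sundman's treatment of
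collisions~\cite{Sundman}. Smooth reparametrization was studied by Laczkovich and
Preiss~\cite{LP} for real functions, and by Duda and Zaj\'i\v{c}ek~\cite{DZ} for
curves in Banach spaces. Our counting of oscillations is an elementary form of
the necessary condition in~\cite{LP}.

Leray~\cite{Leray} proved that the square roots of the lengths of the bounded
intervals of regularity are summable; see also Scheffer~\cite{Scheffer}. By Bates
and Norton~\cite{BN}, this condition characterizes the compact null sets that are
sets of critical values of $C^2$ functions, which suggests the order two. Integral
bounds for higher derivatives are due to Foias, Guillop\'e and Temam~\cite{FGT} and
Duff~\cite{Duff}; see~\cite{WWWZ} for a recent extension. They imply
$\partial_tu\in L^1_{\rm loc}H^{-1/2}$, and hence a Lipschitz lift by arclength.
Our positive result uses pointwise versions of these bounds to make the solution
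itself twice differentiable across the singular set. With a smooth force, singular
times do occur, by the construction of OpenAI as simplified by Lei and
Ren~\cite{LR}. We do not use that result.

The unforced obstruction borrows the two-scale ansatz of~\cite{MPP}, the use of
analyticity in a slow variable from~\cite{CGP}, and Arnold's energy--enstrophy
functional~\cite{Arnold}. For related negative results on the integrability of
Leray--Hopf solutions, see Lindberg~\cite{Lindberg}. We know of no earlier form of
parts (b)--(d) of Theorem~\ref{thm:main}.

\section{Preliminaries}

We fix notation and list the classical results that will be used.

\subsection{Function Spaces and Navier--Stokes Equations}

Let $H^s_\dv$ be the divergence-free subspace of $H^s(\T^3)^3$ and $\PP$ the Leray
projector. Write $\hat u(\ell)$, $\ell\in\Z^3$, for Fourier coefficients, and put
$B(u,v)=\PP\nabla\cdot(u\otimes v)$. After rescaling the viscosity to $1$, the
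equations are
\begin{equation}\label{eq:NS}
\partial_tu+(u\cdot\nabla)u+\nabla p-\Delta u=f,\qquad \nabla\cdot u=0,\qquad
u(0)=u_0\in L^2_\dv .
\end{equation}
The force belongs to the class
\[
\mathcal F=\{f:\ \partial_t^jf\in L^2(0,\infty;H^{-2j})\text{ for all }j\ge0\}.
\]
This class contains $0$ and all smooth forces compactly supported in time. If
$f\in\mathcal F$, then $f\in C([0,\infty);H^{-1})$,
$\partial_tf\in C([0,\infty);H^{-3})$, and each Fourier coefficient of $f$ is
$C^\infty$ in time.

A \emph{Leray--Hopf solution}~\cite{Leray,Hopf} is a weakly continuous map
$u:[0,\infty)\to L^2_\dv$, lying in $L^2_{\rm loc}([0,\infty);H^1)$, such that
\begin{gather}
u(t)=u_0+\int_0^t\big(\Delta u-B(u,u)+\PP f\big)\,dt'\quad\text{in }H^{-3},
\label{eq:weak}\\
\tfrac12\|u(t)\|_{L^2}^2+\int_{t_0}^t\|\nabla u\|_{L^2}^2\,dt'
\le\tfrac12\|u(t_0)\|_{L^2}^2+\int_{t_0}^t(f,u)\,dt'.\label{eq:energy}
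\end{gather}
Here \eqref{eq:energy} is required for $t_0=0$ and almost every $t_0>0$, and for
all $t\ge t_0$. Let $\mathcal R$ be the open set of $t>0$ near which $u$ is strong,
that is, of class $C_tH^1\cap L^2_tH^2$. Put
$\Sigma=[0,\infty)\setminus\mathcal R$, so that $0\in\Sigma$.

\begin{itemize}
\item[(F1)] The set $\Sigma$ is null, and $\|u(t)\|_{H^1}\to\infty$ at each finite
right endpoint of a component of $\mathcal R$. If $f=0$, then $u$ is smooth on
$\mathcal R$. Strong solutions are unique among Leray--Hopf
solutions~\cite{Leray,RRS,Temam}.

\item[(F2)] If $f=0$ and a smooth solution satisfies $|u|\le a$ during
$[t-ca^{-2},t]$, then
$\|\partial_t^j\nabla^mu(t)\|_{L^\infty}\le C_{j,m,c}\,a^{1+m+2j}$
\cite[Section~4]{KNSS}.

\item[(F3)] If $f=0$ and $u_0\in H^{1/2}$, then $\mathcal R$ contains an interval
$(0,T_0]$ on which $\|u(t)\|_{H^1}\le Ct^{-1/4}$ \cite{FK,RRS}.

\item[(F4)] Let $f=0$, and let $V$ be smooth and divergence-free with
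$\partial_tV-\Delta V+B(V,V)=\PP\nabla\cdot\mathcal T$. Then
\[
\|u(t)-V(t)\|_{L^2}^2\le\Big(\|u_0-V(0)\|_{L^2}^2
+\int_0^t\|\mathcal T\|_{L^2}^2\Big)\exp\int_0^t\|V\|_{L^\infty}^2 .
\]
This is the usual weak--strong computation~\cite{RRS}. The right side of the
energy inequality for $w=u-V$ is at most
$(\|V\|_{L^\infty}\|w\|_{L^2}+\|\mathcal T\|_{L^2})\|\nabla w\|_{L^2}$, and
Gronwall's lemma applies.
\end{itemize}

\subsection{Temporal Lifting}

A \emph{clock} is an increasing homeomorphism $\varphi$ of $[0,\infty)$, and the
corresponding \emph{lift} is $U=u\circ\varphi$. If $\varphi$ is locally absolutely
continuous, the lifted system is
\begin{equation}\label{eq:lifted}
\partial_\tau U+\varphi'\big[(U\cdot\nabla)U+\nabla P-\Delta U-f\circ\varphi\big]=0,
\qquad\nabla\cdot U=0 .
\end{equation}
Its Leray--Hopf solutions are defined as above, with the measure $\varphi'd\tau$
replacing $dt$ in all integrals and in the words ``almost every''.

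In~\cite{Camlin} the factor $\varphi'$ multiplies $\partial_\tau U$. The chain rule
gives \eqref{eq:lifted} instead. For example, $u=e^{-4\pi^2t}\sin(2\pi x_2)e_1$ and
$\varphi(\tau)=2\tau$ give $\partial_\tau U=2\Delta U$. With this correction, the
theorem of~\cite{Camlin} is a special case of part (a) below.

\section{Main Theorem}

\begin{theorem}[Finite-Order Temporal Lift Theorem]\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] \emph{Equivalence.} Let $\varphi$ be a locally absolutely continuous
clock. Then $u$ is a Leray--Hopf solution of \eqref{eq:NS} if and only if $U$ is one
of \eqref{eq:lifted}. For each Borel function $\Phi:L^2\to[0,\infty]$,
\[
\int_0^{\tau}\Phi(U)\,\varphi'\,d\tau'=\int_0^{\varphi(\tau)}\Phi(u)\,dt .
\]
This covers the Prodi--Serrin and Beale--Kato--Majda integrals.

\item[(b)] \emph{Regularization.} Let $u$ be any Leray--Hopf solution with
$f\in\mathcal F$, and let $\eta>0$. There is a clock $\varphi\in C^2([0,\infty))$
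with $0\le\varphi'\le1$ and $0\le\tau-\varphi(\tau)\le\eta$ such that
\[
U\in C^1([0,\infty);H^{-1})\cap C^2([0,\infty);H^{-3}),
\]
and \eqref{eq:lifted} holds at every $\tau$. If $f=0$, the same clock gives, for all
$s>5/2$ and all integers $k\ge0$,
\[
U\in C^1([0,\infty);H^{-1/2})\cap C^2([0,\infty);H^{-s}),\qquad
(\varphi')^{k+1}U\in C^k(\T^3\times[0,\infty)).
\]

\item[(c)] \emph{The order two is optimal.} There is $f\in\mathcal F$ such that the
Leray--Hopf solution with $u_0=0$ is unique and has two Fourier coefficients that no
clock makes simultaneously $C^{2,\gamma}_{\rm loc}$, for any $\gamma\in(0,1]$.

\item[(d)] \emph{The order is finite without a force.} Let $f=0$ and
$0\le\sigma<1/2$. There are an integer $k=k(\sigma)$ and a dense $G_\delta$ subset of
$H^\sigma_\dv$ with the following property. For every Leray--Hopf solution with datum
in this set, every clock, every $\ell\in\Z^3\setminus\{0\}$ and every $\tau_0>0$,
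\[
\hat U(\ell,\cdot)\notin C^k([0,\tau_0]).
\]

\item[(e)] \emph{The threshold $1/2$ is sharp.} If $f=0$ and $u_0\in H^{1/2}_\dv$,
then $U\in C^\infty([0,\tau_0];L^2)$ for some clock and some $\tau_0>0$.
\end{itemize}
\end{theorem}

Parts (c) and (d) are proved in Section~\ref{sec:val}.

\begin{proof}[Proof of (a)]
The image of $\varphi'd\tau$ under $\varphi$ is $dt$, since the two measures agree on
intervals. Thus integrals and null sets correspond in both directions. Weak
continuity is preserved because $\varphi$ is a homeomorphism.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: a local time scale.} The standard $H^1$ estimate gives absolute
constants $C_0,L\ge1$ such that, almost everywhere on $\mathcal R$,
\begin{equation}\label{eq:y}
y'+\|u\|_{H^2}^2\le\tfrac L2y^3,\qquad
y(t):=1+\|u(t)\|_{H^1}^2+C_0\int_t^\infty\|f\|_{L^2}^2 .
\end{equation}
Put $z=y^{-2}$ on $\mathcal R$ and $z=0$ on $\Sigma$. On each component of
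$\mathcal R$ we have $z'\ge-L$, and $z\to0$ at a finite right endpoint by (F1). Hence
\begin{equation}\label{eq:oneside}
z(t)\le z(t')+L(t'-t)\qquad(0\le t\le t').
\end{equation}
Define
\[
\rho(t)=\inf_{t'\ge0}\big(z(t')+L|t-t'|\big).
\]
This function is $L$-Lipschitz, satisfies $\rho\le z\le1$, and vanishes exactly on
$\Sigma$. By \eqref{eq:oneside}, the infimum may be restricted to $t'\le t$.

\emph{Step 2: integrability.} Fix $T>0$ and $0<\lambda\le1$. Put $h=\lambda/L$ and
$I_i=[ih,(i+1)h)$. Suppose that $i\ge2$ and that $I_i$ contains a time $t\le T$ with
$\rho(t)<\lambda$. Then $z(t')<\lambda$ for some $t'$ with $|t'-t|<h$. Each point of
$I_{i-2}$ precedes $t'$ by less than $4h$, so $z<5\lambda$ on $I_{i-2}$. Therefore
\[
|\{t\le T:\rho<\lambda\}|\le2\lambda/L+|\{t\le T:z<5\lambda\}| .
\]
Integrating against $\frac12\lambda^{-3/2}d\lambda$ over $(0,1)$ gives
\begin{equation}\label{eq:int}
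\int_0^T\rho^{-1/2}\,dt\le T+\frac2L+\sqrt5\int_0^Ty\,dt<\infty .
\end{equation}

\emph{Step 3: derivative bounds.} Constants may now depend on $u$, $f$ and a bounded
time interval. On $\mathcal R$ we have $\|u\|_{H^1}\le\rho^{-1/4}$ and
\[
u_t=\Delta u-B(u,u)+\PP f,\qquad u_{tt}=\Delta u_t-B(u_t,u)-B(u,u_t)+\PP f_t .
\]
The bilinear map $B$ is bounded from $H^1\times H^1$ to $H^{-1}$, from
$H^{\pm1}\times H^{\mp1}$ to $H^{-3}$, and from $L^2\times L^2$ to $H^{-s}$ for
$s>5/2$. Thus $u\in C^1(\mathcal R;H^{-1})\cap C^2(\mathcal R;H^{-3})$ and
\begin{equation}\label{eq:bounds}
\|u_t\|_{H^{-s}}\le C,\qquad\|u_t\|_{H^{-1}}\le C\rho^{-1/2},\qquad
\|u_{tt}\|_{H^{-3}}\le C\rho^{-3/4}.
\end{equation}

Now let $f=0$ and $t\in\mathcal R$. On $I=[t-\rho(t)/(2L),t]\subset\mathcal R$ we have
$\rho\ge\rho(t)/2$, so \eqref{eq:y} gives
$\int_I\|u\|_{H^2}^2\le C\rho(t)^{-1/2}$. Agmon's inequality and interpolation give
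\[
\|u\otimes u\|_{H^2}\le C\|u\|_{L^\infty}\|u\|_{H^2}
\le C\|u\|_{H^1}\|u\|_{H^2}^{1/2}\|u\|_{H^3}^{1/2},
\]
whence $\frac d{dt}\|u\|_{H^2}^2\le Cy^2\|u\|_{H^2}^2$. Apply Gronwall's lemma from a
point of $I$ at which $\|u\|_{H^2}^2$ is at most its mean. We obtain
$\|u\|_{H^2}\le C\rho^{-3/4}$, and so
$\|u\|_{H^{3/2}}+\|u\|_{L^\infty}\le C\rho^{-1/2}$. We also have
$\|u\cdot\nabla u\|_{H^{-1/2}}\le C\|u\cdot\nabla u\|_{L^{3/2}}\le C\|u\|_{H^1}^2$.
The equation and (F2) now give
\begin{gather}
\|u_t\|_{H^{-1/2}}\le C\rho^{-1/2},\qquad
\|u_t\|_{L^2}+\|u_{tt}\|_{H^{-s}}\le C\rho^{-3/4},\label{eq:bounds0}\\
\|\partial_t^j\nabla^mu\|_{L^\infty}\le C_{j,m}\,\rho^{-(1+m+2j)/2}.\label{eq:all}
\end{gather}

\emph{Step 4: the clock.} Let $r(t)$ be the regularized distance
\cite[Chapter~VI, \S2]{Stein} from $(t,0)$ to the epigraph of $\rho$ in $\R^2$. It is
smooth on $\mathcal R$, comparable to $\rho$, and satisfies
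$|r^{(j)}|\le C_j\rho^{1-j}$.

Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. Take also a smooth locally finite partition of unity $(\pi_m)_{m\ge1}$
on $[0,\infty)$ with compact supports. By \eqref{eq:int} and dominated convergence, we
can choose $\delta_{m,n}\in(0,1)$ with $\delta_{m,n+1}\le\delta_{m,n}/2$ and
$\int\pi_m\chi(r/\delta_{m,n})r^{-1/2}dt\le\eta2^{-m-n}$. On $\mathcal R$ set
\[
\kappa=\sum_{m,n\ge1}\pi_m\,\chi(r/\delta_{m,n}),\qquad g=\big(1+\kappa r^{-1/2}\big)^{-1},
\]
and put $g=0$ on $\Sigma$. For each $m$, at most $C\log(2/\rho)$ of the cutoffs are
nonzero at a given time, and at most one has its argument in $(1,2)$. Hence
$|\kappa^{(j)}|\le C_j\rho^{-j}$ for $j\ge1$. Moreover $\kappa\to\infty$ as $t$
approaches a point of $\Sigma$. Consequently, as $t\in\mathcal R$ approaches such a
point,
\begin{equation}\label{eq:g}
g\rho^{-1/2}\to0,\qquad|g^{(j)}|\le C_j\,g\rho^{-j}.
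\end{equation}
Put $\tau(t)=\int_0^tg^{-1}$, so that $t\le\tau(t)\le t+\eta$, and let $\varphi$ be the
inverse function. It is $1$-Lipschitz. The closed set $Z=\tau(\Sigma)$ is null, and
$\varphi'=g\circ\varphi$ off $Z$. Since $g$ is continuous, $\varphi\in C^1$ and this
identity holds everywhere.

\emph{Step 5: crossing the singular set.} Let $G$ be a continuous Banach-valued function
that vanishes on $Z$ and is $C^1$ off $Z$. If $G'$ tends to $0$ at each point of $Z$,
then $G\in C^1$ and $G'=0$ on $Z$. Indeed, for $\tau_0\in Z$ and $\tau\notin Z$, apply
the mean value inequality between $\tau$ and the nearest point of $Z$ on the side of
$\tau_0$. This gives $\|G(\tau)\|=o(|\tau-\tau_0|)$.

By (a), $U$ is a primitive of $(gu_t)\circ\varphi$. By \eqref{eq:bounds} and
\eqref{eq:g}, this function, extended by zero on $Z$, is continuous in $H^{-1}$. So
$U\in C^1H^{-1}$, and \eqref{eq:lifted} holds everywhere. Off $Z$,
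\[
\varphi''=(gg')\circ\varphi,\qquad
\partial_\tau^2U=(gg'u_t+g^2u_{tt})\circ\varphi .
\]
Both are $O(g^2/\rho)$, the second in $H^{-3}$, so both tend to $0$ at $Z$. The
observation above gives $\varphi\in C^2$ and $U\in C^2H^{-3}$.

If $f=0$, then \eqref{eq:bounds0} gives the same conclusions in $H^{-1/2}$ and $H^{-s}$.
Finally, for $j+m\le k$, \eqref{eq:all} and \eqref{eq:g} give
\[
\|(g\partial_t)^j\nabla^m(g^{k+1}u)\|_{L^\infty}
\le Cg^{k+1+j}\rho^{-(1+m+2j)/2}\le C(g\rho^{-1/2})^{k+1+j}\to0
\]
at $\Sigma$. Repeated use of the observation proves $(\varphi')^{k+1}U\in C^k$.
\end{proof}

\begin{proof}[Proof of (e)]
By (F3), $\rho(t)\ge ct$ for small $t$. Consider $h(\lambda)=u(\lambda t)-u(t)$ on
$[1,2]$. By \eqref{eq:bounds0} and \eqref{eq:all}, $\|h\|_{L^2}\le Ct^{1/4}$ and
$\|h^{(6j)}\|_{L^2}\le C_jt^{-1/2}$. The Landau--Kolmogorov inequality gives, for $j\ge1$,
\[
t^j\|\partial_t^ju(t)\|_{L^2}\le C_j\big(t^{1/4}+t^{5/24}t^{-1/12}\big)\le C_jt^{1/8}.
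\]
Take $\varphi(\tau)=e^{-1/\tau}$ near $0$. Then $\partial_\tau=\tau^{-2}t\partial_t$, so
$\|\partial_\tau^jU\|_{L^2}\le C_j\tau^{-2j}e^{-1/(8\tau)}\to0$ for every $j\ge1$.
\end{proof}

\begin{remark}[Interpretation of the Regularity Thresholds]
In (b), $\Sigma$ is the set of critical values of $\varphi$. A $C^{2,\gamma}$ clock with
this property would force $\Sigma$ to have dimension at most $1/(2+\gamma)$
\cite{BN}, below the Leray--Scheffer value $1/2$. The threshold in (d) and (e) is the
scaling exponent: below $H^{1/2}$, a perturbation of small norm can have a very large
Reynolds number.

Two questions are not settled here. For $f=0$ we do not identify the largest attainable
order, which lies between $2$ and a large finite number. Also, the obstruction in (d)
accumulates at $t=0$. An unforced obstruction with smooth data would require a blowup.
\end{remark}

\section{Analytic Validation of the Thresholds}\label{sec:val}

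\subsection{Order Two with a Force}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\mathcal C\subset(0,1)$ be a Cantor set of positive measure. In its $n$-th bounded
gap choose an interval $J_n=[t_n,t_n+\lambda_n^{-2}]$, with an integer
$\lambda_n\ge2^{n^2}$. Fix $0\ne h\in C_c^\infty(0,1)$, and
$\zeta\in C_c^\infty([0,\infty))$ with $\zeta(t)=t$ on $[0,2]$. Put
\[
\alpha_n(t)=2^{-n}\lambda_n^{-1}h\big(\lambda_n^2(t-t_n)\big),\qquad
a=\sum_n\alpha_n(t)\cos(2\pi\lambda_nx_1),
\]
and let $G'+4\pi^2G=\pi\sum_n\alpha_n^2$ with $G(0)=0$. Define
\[
u=\big(0,\ a,\ a\cos2\pi x_2+G\sin2\pi x_2+\zeta\sin2\pi x_1\big),\qquad
f=\partial_tu+a\,\partial_2u-\Delta u .
\]
Then $u\in C_tH^1\cap L^2_tH^2$ solves \eqref{eq:NS} with $p=0$ and $u_0=0$.

The equation for $G$ cancels the part of $f$ that is independent of $x_1$. Hence
\[
f=(\zeta'+4\pi^2\zeta)\sin(2\pi x_1)e_3+\sum_nf_n,
\]
where $f_n$ is smooth, is supported in $J_n$, has frequencies at least $\lambda_n$, and
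satisfies $|\partial_t^jf_n|\le C_j2^{-n}\lambda_n^{1+2j}$. Thus
$\|\partial_t^jf_n\|_{L^2H^{-2j}}\le C_j2^{-n}$, so $f\in\mathcal F$. Uniqueness follows
from (F1).

The $C^{0,\gamma}$ seminorm of $(\alpha_n^2)'$ is $c\,4^{-n}\lambda_n^{2\gamma}\to\infty$.
Each neighborhood of a point of $\mathcal C$ contains infinitely many $J_n$, so $G$ is not
$C^{2,\gamma}$ near any such point. Suppose that $\hat U(e_1,\cdot)$ and
$\hat U(e_2,\cdot)$ are $C^{2,\gamma}_{\rm loc}$. Then $\varphi=\zeta\circ\varphi$ and
$G\circ\varphi$ are $C^{2,\gamma}$ on $\varphi^{-1}([0,2])$. By Sard's theorem, some point
of $\mathcal C$ is a regular value of $\varphi$. Near it $G$ is $C^{2,\gamma}$ by the
inverse function theorem, a contradiction.
\end{proof}

\subsection{A Stable Cellular Flow}

Let $N$ be a large integer, and put $\eps=N^{-8}$ and $\Lambda=N^{33}$. From now on,
constants are independent of $N$. In this subsection functions depend on
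$\theta\in(\R/2\pi\Z)^2$ and on a time $s\in[0,N]$. We use the normalized measure in
$\theta$ and write $\langle\cdot\rangle$ for the mean. Let $\mathcal D_0$ be the operator
$\PP\nabla\cdot$ acting on $3\times3$ tensors that depend only on $\theta$. Set
\[
\bar v=(-\sin\theta_2,\ \sin\theta_1,\ 0),\qquad
\mathcal Lw=\mathcal D_0(\bar v\otimes w+w\otimes\bar v).
\]
Then $\Delta\bar v=-\bar v$, $\mathcal D_0(\bar v\otimes\bar v)=0$, and
$\mathcal L(\vartheta e_3)=(\bar v\cdot\nabla\vartheta)e_3$ for scalar $\vartheta$. The
operator $\mathcal L$ maps horizontal fields to horizontal fields and is bounded from
$H^2$ to $H^1$.

\begin{lemma}\label{lem:lin}
Let $a\in[0,1]$ and $s_1\le N$. If a smooth field $w$, not necessarily divergence-free,
solves $\partial_sw-\eps\Delta w+ae^{-\eps s}\mathcal Lw=F$ on $[0,s_1]$, then
\[
\sup_{[0,s_1]}\|w\|_{H^2}\le CN^{53/2}\big(\|w(0)\|_{H^2}+\|F\|_{L^2(0,s_1;H^1)}\big).
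\]
\end{lemma}

\begin{proof}
First let $F=0$, with an arbitrary starting time and data of unit $H^1$ norm. The third
component solves a transport--diffusion equation, so its $L^2$ norm does not increase.

Suppose that $w$ is horizontal and divergence-free. Its mean $m$ is constant. With
$\bar\omega=\cos\theta_1+\cos\theta_2$ and $J=1+\Delta^{-1}$, its vorticity satisfies
\[
\partial_s\omega+ae^{-\eps s}\big(\bar v\cdot\nabla J\omega+m\cdot\nabla\bar\omega\big)
=\eps\Delta\omega .
\]
The symbol $1-|n|^{-2}$ of $J$ vanishes for $|n|=1$ and lies in $[\frac12,1]$ for $|n|>1$.
In particular $J\nabla\bar\omega=0$. Pairing with $J\omega$ shows that
$\langle\omega J\omega\rangle$ does not increase, which bounds the part of $\omega$ with
$|n|>1$ in $L^2$. The modes with $|n|=1$ are driven by terms of size
$C(\|J\omega\|_{L^2}+|m|)\le C$. Hence $\|w\|_{H^1}\le CN$.

The gradient part of a general $w$ solves the heat equation, so its $L^1_sH^2$ norm is at
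most $C(N/\eps)^{1/2}$. It acts on the divergence-free part as a source, through
$\mathcal L$. The propagator therefore has norm at most $CN^{11/2}$ from $H^1$ to $L^2$.

For general $F$, Duhamel's formula gives
$\|w\|_{L^2}\le CN^6(\|w(0)\|_{H^1}+\|F\|_{L^2H^1})$. The $H^2$ energy estimate, the bound
$\|w\|_{H^2}\le\|w\|_{L^2}^{1/3}\|w\|_{H^3}^{2/3}$ and Young's inequality give
\[
\frac d{ds}\|w\|_{H^2}^2\le C\eps^{-5}\|w\|_{L^2}^2+C\eps^{-1}\|F\|_{H^1}^2 .
\]
Integration finishes the proof, since $N\eps^{-5}N^{12}=N^{53}$.
\end{proof}

Choose $h\in C_c^\infty(\R^2)$ with $\int_{\R^2}h=0$ and
$\int_{\R^2}\theta h=(4\pi^2,0)$. Let $\vartheta$ solve
\[
\partial_s\vartheta+e^{-\eps s}\bar v\cdot\nabla\vartheta=\eps\Delta\vartheta,\qquad
\vartheta(\theta,0)=N^4h(N^2\theta)\quad\text{on }[-\pi,\pi]^2 .
\]
For large $N$ and $0\le s\le N$,
\begin{equation}\label{eq:scalar}
\langle\vartheta\rangle=0,\qquad\|\vartheta\|_{H^2}\le\Lambda,\qquad
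\langle\vartheta\bar v\rangle=N^{-2}(-\sin s,\cos s,0)+O(N^{-3}).
\end{equation}
The first assertion is clear. The second follows from Lemma~\ref{lem:lin}, as
$\|\vartheta(0)\|_{H^2}\le CN^6$.

For the third, let $\vartheta_*$ be $\vartheta(0)$ rotated through the angle $s$. On its
support, $e^{-\eps s}\bar v=(-\theta_2,\theta_1,0)+O(N^{-6})$. Also
$\|\nabla^j\vartheta_*\|_{L^1}\le CN^{2j}$ for $j\le2$. So $\vartheta_*$ solves the
equation with an error $O(N^{-4})$ in $L^1$. Since the equation contracts $L^1$, we get
$\|\vartheta-\vartheta_*\|_{L^1}\le CN^{-3}$. The assertion now follows from
$\langle\theta\vartheta_*\rangle=N^{-2}(\cos s,\sin s)$.

\subsection{Finite Order without a Force}

Fix $\sigma\in[0,\frac12)$ and an integer $q\ge158/(\frac12-\sigma)$. Put
$k=132(q+96)+1$; we make no attempt to optimize this value.

We say that $u$ has an \emph{$N$-zigzag in the mode $\ell$} if there are a unit vector
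$c\in\mathbb C^3$ and times $0\le t_0<\dots<t_m\le1/N$, with $m\ge N/4$, such that the
increments of $\operatorname{Re}(c\cdot\hat u(\ell,t))$ between consecutive $t_i$ alternate
in sign and have modulus at least $N^{1-k}$.

\begin{proposition}\label{prop:zig}
Let $\ell\ne0$, and let $b_0$ be a real divergence-free trigonometric polynomial. For all
large $N$ there is $V_0\in H^\sigma_\dv$, with $\|V_0-b_0\|_{H^\sigma}\le1/N$, such that
every unforced Leray--Hopf solution with $\|u_0-V_0\|_{L^2}<e^{-\Lambda^2/3}$ has an
$N$-zigzag in the mode $\ell$.
\end{proposition}

\begin{table}[H]
\small\centering
\begin{tabular}{lll}
\toprule
\multicolumn{3}{c}{\textbf{Panel A: Scales}}\\
\midrule
Side of the envelope & $D$ & $\Lambda^{8}$\\
Radius of analyticity in the slow variable & $\lambda$ & $\Lambda^{-14}$\\
Cutoff for slow frequencies & $K$ & $\Lambda^{16}$\\
Amplitude of the axial velocity & $\mu$ & $\Lambda^{-41}$\\
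Ratio of the two scales & $\beta$ & $\Lambda^{-96}$\\
Size of the slow torus & $S$ & $\Lambda^{q}$\\
Frequency of the cells & $M=S/\beta$ & $\Lambda^{q+96}$\\
\midrule
\multicolumn{3}{c}{\textbf{Panel B: Error terms in Step 3, up to constants}}\\
\midrule
$R(0)$ and $F_1$ & $\beta K^{5/2}D^3$ & $\Lambda^{-32}$\\
$F_2$ & $K^{3/2}(\mu\Lambda D^{3/2})^2$ & $\Lambda^{-32}$\\
$F_3$ & $\mu\Lambda D$ & $\Lambda^{-32}$\\
Commutator & $\lambda D^{3/2}\Lambda^{-30}$ & $\Lambda^{-32}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Parameters and errors in the proof of Proposition~\ref{prop:zig}.}
\label{tab}
\end{table}

\begin{proof}
We use the parameters in Panel~A of Table~\ref{tab}. Constants may depend on $b_0$, $\ell$
and $\sigma$.

\emph{Step 1: normalization.} Permute the coordinates so that $\ell_3\ne0$. Choose a unit
vector $d=(d_1,d_2,0)$ orthogonal to $\ell$, and put $\psi=d\sin(2\pi\ell\cdot x)$. By
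\eqref{eq:weak}, $(u(t),\psi)$ is a primitive of $\mathcal G(u(t))$, where
\[
\mathcal G(u)=\mathcal Q(u)-4\pi^2|\ell|^2(u,\psi),\qquad
\mathcal Q(u)=2\pi\int_{\T^3}(d\cdot u)(\ell\cdot u)\cos(2\pi\ell\cdot x)\,dx .
\]
A translation by half a period of $\psi$ reverses the sign of $\mathcal G(b_0)$. After a
suitable translation we may therefore assume that $\mathcal G(b_0)=0$. This affects only
the phase of $c$.

Let $b$ be the local smooth solution with datum $b_0$. It is bounded, on a fixed time
interval, in the Banach algebra with norm $\sum_je^{|j|}|\hat b(j)|$. This follows by
contraction, because $e^{t\Delta}\PP\nabla\cdot$ has norm $O(t^{-1/2})$ on that algebra.

\emph{Step 2: two-scale profiles.} A \emph{profile} is a function $W(\theta,X)$, where
$X\in(\R/2\pi S\Z)^3$ carries Lebesgue measure. Its modes are
$e^{i(n\cdot\theta+\xi\cdot X)}$ with $n\in\Z^2\times\{0\}$ and $\xi\in S^{-1}\Z^3$. Define
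\[
W^\flat(x)=W(2\pi Mx_1,\,2\pi Mx_2,\,2\pi Sx),\qquad x\in\T^3 .
\]
The mode $(n,\xi)$ becomes a wave with wave vector $2\pi M(n+\beta\xi)$. These vectors are
distinct for $|\xi|\le2K$. For profiles with slow frequencies in that range,
\begin{equation}\label{eq:trace}
\int_{\T^3}W^\flat\,\widetilde W^\flat\,dx=(2\pi S)^{-3}\int\langle W\widetilde W\rangle\,dX .
\end{equation}

Let $\Delta_\beta$, $\PP_\beta$ and $\mathcal D_\beta$ be the multipliers obtained by
evaluating the symbols of $\Delta$, $\PP$ and $\PP\nabla\cdot$ at $n+\beta\xi$. The symbol
of $\PP\nabla\cdot$ is homogeneous of degree one and smooth off the origin, hence globally
Lipschitz. Thus the symbol of $\mathcal D_\beta-\mathcal D_0$ is $O(\beta|\xi|)$, even when
$n=0$.

Let $\Pi$ be the projection onto $|\xi|\le K$. Let $E$ be the multiplier
$e^{\lambda|\xi|}$, and put $\|W\|_{(j)}=\|EW\|_{L^2_XH^j_\theta}$. Write $W_\xi(\theta)$
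for the Fourier coefficients in $X$. Since $H^2_\theta$ is an algebra, Young's inequality
gives the first bound below. The second holds when $W=\Pi W$, by Cauchy--Schwarz:
\begin{equation}\label{eq:prod}
\|W\otimes\widetilde W\|_{(2)}\le C\|\widetilde W\|_{(2)}
\sum_\xi e^{\lambda|\xi|}\|W_\xi\|_{H^2},\qquad
\sum_\xi e^{\lambda|\xi|}\|W_\xi\|_{H^2}\le CK^{3/2}\|W\|_{(2)} .
\end{equation}

Let $Q$ be the cube of side $D$ centered at $X=0$. Let $A(X)$ be the convolution of the
periodic function $\mathbf 1_Q$ with a fixed nonnegative Schwartz function of integral one
whose Fourier transform is supported in the unit ball. Then $A$ has frequencies
$|\xi|\le1$, $0\le A\le1$, and $\|A-\mathbf 1_Q\|_{L^1}\le CD^2$. It follows that
\begin{equation}\label{eq:A}
\|A\|_{L^2}+\sum_\xi|A_\xi|\le CD^{3/2},\qquad\|A^2-A\|_{L^2}\le CD,\qquad
D^{-3}\!\int A^2\cos\frac{\ell\cdot X}S\,dX\to1 .
\end{equation}

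Take $\Gamma=2\pi M/\eps$ as the unit of velocity and $t_*=\eps(2\pi M)^{-2}$ as the unit
of time. Note that $Nt_*\le M^{-2}$. Put
\[
\tilde b(X,s)=\Gamma^{-1}b\Big(\frac X{2\pi S},t_*s\Big),\qquad
\overline W=A\,\big(e^{-\eps s}\bar v+\mu\vartheta e_3\big).
\]
Then $\sum_\xi e^{\lambda|\xi|}|\tilde b_\xi|\le C/\Gamma\le C\beta$. Let $W=\Pi W$ solve
\begin{equation}\label{eq:W}
\partial_sW-\eps\Delta_\beta W+\Pi\mathcal D_\beta T=0,\qquad
T=W\otimes W+\tilde b\otimes W+W\otimes\tilde b,\qquad W(0)=\PP_\beta\overline W(0).
\end{equation}
This is a finite system of semilinear parabolic equations in $\theta$. It has a smooth real
solution for as long as $\|W\|_{(2)}$ stays bounded, and $W=\PP_\beta W$.

\emph{Step 3: polynomial accuracy.} We claim that $W$ exists on $[0,N]$ and that
$R=W-\overline W$ satisfies
\begin{equation}\label{eq:R}
\|R\|_{(2)}\le\Lambda^{-30}=\mu D^{3/2}\Lambda^{-1}.
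\end{equation}
The profile $\overline W(0)$ is divergence-free in $\theta$ and has only modes with $n\ne0$.
Hence $\|R(0)\|_{(2)}\le C\beta D^{3/2}$. Suppose that \eqref{eq:R} holds on $[0,s_1]$, and
put $w=\mu A\vartheta e_3+R$. Then $\|W\|_{(2)}\le CD^{3/2}$ and
$\|w\|_{(2)}\le C\mu\Lambda D^{3/2}$. The equations for $\bar v$ and $\vartheta$ give
\[
\partial_sR-\eps\Delta_\theta R+e^{-\eps s}\,\Pi A\mathcal LR=F_1+F_2+F_3,
\]
where
\begin{align*}
F_1&=\eps(\Delta_\beta-\Delta_\theta)W-\Pi(\mathcal D_\beta-\mathcal D_0)(W\otimes W)
-\Pi\mathcal D_\beta(\tilde b\otimes W+W\otimes\tilde b),\\
F_2&=-\Pi\mathcal D_0(w\otimes w),\qquad
F_3=-\mu e^{-\eps s}(A^2-A)\mathcal L(\vartheta e_3).
\end{align*}
By \eqref{eq:prod}, the three terms of $F_1$ have $\|\cdot\|_{(1)}$ norms at most
$C\beta KD^{3/2}$, $C\beta K^{5/2}D^3$ and $C\beta D^{3/2}$. By \eqref{eq:prod},
\eqref{eq:A} and \eqref{eq:scalar}, $\|F_2\|_{(1)}\le CK^{3/2}\|w\|_{(2)}^2$ and
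$\|F_3\|_{(1)}\le C\mu\Lambda D$.

Applying $E$ to the equation produces a commutator with $A$. For $|\xi-\xi'|\le1$ we have
$|e^{\lambda|\xi|}-e^{\lambda|\xi'|}|\le C\lambda e^{\lambda|\xi'|}$, so
\[
\|[E,A]\mathcal LR\|_{L^2_XH^1_\theta}\le C\lambda D^{3/2}\|R\|_{(2)} .
\]
All these errors are $O(\Lambda^{-32})$, as recorded in Panel~B.

The operator $\Pi A\Pi$ is symmetric on the finite-dimensional space of real functions in
$\Pi L^2_X$, and its eigenvalues lie in $[0,1]$. Expand $ER$ in an orthonormal eigenbasis.
Each coefficient solves the equation of Lemma~\ref{lem:lin}, with $a$ the corresponding
eigenvalue. Summing the squares of the resulting estimates gives
$\|R\|_{(2)}\le CN^{27}\Lambda^{-32}\le\frac12\Lambda^{-30}$ on $[0,s_1]$. The claim follows
by continuity. By \eqref{eq:prod} we also have $\|w\|_{L^\infty}\le C\Lambda^{-4}$, so
$|W|\le2$.

\emph{Step 4: exponential accuracy.} For $0\le t\le Nt_*$ put
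\[
v(x,t)=\Gamma\,W^\flat(x,t/t_*),\qquad V=b+v,\qquad V_0=V(0),\qquad
e_*=\Gamma^2\Big(\frac D{2\pi S}\Big)^3=\frac{D^3}{2\pi S\beta^2\eps^2}.
\]
By \eqref{eq:trace} and the choice of $q$,
\[
\|v\|_{H^\sigma}\le CM^\sigma e_*^{1/2}
\le CS^{\sigma-1/2}\beta^{-3/2}\eps^{-1}D^{3/2}\le C\Lambda^{-1}\le1/N .
\]
By \eqref{eq:W}, $V$ satisfies the equation in (F4) with
$\mathcal T=\Gamma^2((1-\Pi)T)^\flat$. Cauchy--Schwarz gives
\[
\|(1-\Pi)T\|_{L^\infty}\le C\sum_{|\xi|>K}\|T_\xi\|_{H^2}
\le C\lambda^{-3/2}e^{-\lambda K/2}\|T\|_{(2)} .
\]
Here $\lambda K=\Lambda^2$, while $\Gamma$, $\lambda^{-1}$ and $\|T\|_{(2)}$ are bounded by
fixed powers of $N$. Hence $\|\mathcal T\|_{L^\infty}\le e^{-\Lambda^2/3}$. On the other
hand,
\[
\int_0^{Nt_*}\|V\|_{L^\infty}^2\,dt\le CNt_*\Gamma^2=CN^9 .
\]
By (F4), each solution $u$ in the statement satisfies $\|u-V\|_{L^2}\le e^{-\Lambda}$ on
$[0,Nt_*]$.

\emph{Step 5: the oscillation.} The field $v(0)$ has only wave vectors of length at least
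$M$. By \eqref{eq:weak} and \eqref{eq:energy}, $u$ is Lipschitz in $H^{-3}$, uniformly in
$N$. Therefore, on $[0,Nt_*]$,
\[
\|u-b_0\|_{H^{-3}}\le CM^{-2},\qquad\|u-b_0-v\|_{L^2}\le CM^{-2}.
\]
Expand the quadratic polynomial $\mathcal G$ about $b_0$. The constant term vanishes, and
the linear term pairs $u-b_0$ with a fixed trigonometric polynomial. Thus
$\mathcal G(u)=\mathcal Q(v)+O(M^{-2})$. By \eqref{eq:trace} and \eqref{eq:R},
\[
\mathcal Q(v)=2\pi e_*\Big[D^{-3}\!\int
\big\langle(d\cdot\overline W)(\ell\cdot\overline W)\big\rangle
\cos\frac{\ell\cdot X}S\,dX+O(\mu\Lambda^{-1})\Big].
\]
Since $d_3=0$, we have
$\langle(d\cdot\bar v)(\ell\cdot\bar v)\rangle=\frac12d\cdot\ell=0$. The mean under the
integral is therefore $\mu\ell_3A^2e^{-\eps s}\,d\cdot\langle\vartheta\bar v\rangle$. Put
$\gamma_*=2\pi e_*\mu N^{-2}$, and note that $\gamma_*\ge M^{-1}$. Then \eqref{eq:scalar}
and \eqref{eq:A} give, uniformly for $0\le s\le N$ as $N\to\infty$,
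\[
\mathcal G(u(t_*s))=\gamma_*\ell_3\big(d_2\cos s-d_1\sin s+o(1)\big).
\]
Let $s_0<\dots<s_m$ be the zeros of $d_2\cos s-d_1\sin s$ in $[0,N]$, and put $t_i=t_*s_i$.
Then $m\ge N/4$. The increments of $(u,\psi)$ between these times alternate in sign and
have modulus at least $\gamma_*t_*\ge M^{-4}=N^{1-k}$. Finally,
$(u,\psi)=\operatorname{Re}(i\,d\cdot\hat u(\ell))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $O_{\ell,n}$ be the interior in $H^\sigma_\dv$ of the set of data for which every
Leray--Hopf solution has an $N$-zigzag in the mode $\ell$ with some $N\ge n$. It is dense
by Proposition~\ref{prop:zig}. By Baire's theorem,
$\bigcap_{\ell\ne0,\,n\ge1}O_{\ell,n}$ is a dense $G_\delta$ set.

Take a solution with datum in this set, and suppose that
$\hat U(\ell,\cdot)\in C^k([0,\tau_0])$ for some clock. For a zigzag with $N$ large, the
points $\varphi^{-1}(t_i)$ lie in $[0,\tau_0]$. Some $k+1$ consecutive ones then span a
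length $h\le\tau_0/\lfloor m/k\rfloor\le C/N$.

Put $G=\operatorname{Re}(c\cdot\hat U(\ell,\cdot))$. By induction on $j=1,\dots,k$, the
consecutive divided differences of $G$ of order $j$ at these points alternate in sign and
have modulus at least $N^{1-k}h^{-j}$. The mean value theorem for divided differences gives
\[
\sup_{[0,\tau_0]}|\partial_\tau^k\hat U(\ell,\cdot)|\ge N^{1-k}h^{-k}\ge C^{-k}N .
\]
Since $N$ can be arbitrarily large, this is a contradiction.
\end{proof}

\section{Example Algorithm}

For $f=0$, the speed $g=\rho^{1/2}$ gives a simpler clock that depends only on the past of
the solution. By \eqref{eq:int}, it reaches every physical time in finite lifted time.
Since $|gg'|\le L/2$ almost everywhere, \eqref{eq:bounds} and \eqref{eq:bounds0} show that
$U$ is locally Lipschitz in $H^{-1/2}$ and that $\partial_\tau U$ is locally Lipschitz in
$H^{-s}$ for $s>5/2$. Algorithm~\ref{alg} is the discrete form of this clock. It is an
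illustration, and we make no claim about its convergence.

\begin{algorithm}[H]
\caption{Causal Temporal Lifting on $\T^3$}\label{alg}
\begin{algorithmic}[1]
\Require Samples $u(t_i)$ at $t_i=i\,\Delta t$, $0\le i\le n$; the constant $L$ of \eqref{eq:y}
\Ensure Lifted times $\tau_i$, with $\varphi(\tau_i)=t_i$ and $U(\tau_i)=u(t_i)$
\State $\rho\gets0$, $\tau_0\gets0$
\For{$i\gets1$ \textbf{to} $n$}
\State $\rho\gets\min\{\rho+L\,\Delta t,\ (1+\|u(t_i)\|_{H^1}^2)^{-2}\}$
\State $\tau_i\gets\tau_{i-1}+\rho^{-1/2}\Delta t$
\EndFor
\State \Return $(\tau_i)$
\end{algorithmic}
\end{algorithm}

\end{document}
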